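# MixChain: Distributional Robustness at Nearly the Cost of One Training Run

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that serves $k$ groups is often judged by its loss on the worst one, and minimizing this loss is called group distributionally robust optimization (group DRO). For expressive models it can be solved by training on mixtures of the groups. However, the known methods for arbitrary learners repeat full-size training many times: once per group, or polynomially often in $1/\varepsilon$ to reach error $\varepsilon$. We show that this repetition is avoidable. For cross-entropy and squared error, and any learner whose cost to reach excess loss $\delta$ scales as $\delta^{-\alpha}$ with $\alpha\ge1$, group DRO over all functions can be solved for the total training cost of $\log k\cdot\mathrm{polylog}(1/\varepsilon)$ ordinary runs. Our method, MixChain, corrects a few large models with many small ones. It requires that covariate shift be absent, known, or modelled by the learner. We also prove that this requirement cannot be dropped: without it, every black-box method needs about $\varepsilon^{-1/2}$ full-size runs.

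## 1 Introduction

A trained model is usually deployed on several populations, and good average performance can hide failure on one of them. Group DRO (Sagawa et al., 2020) addresses this by minimizing the largest of the $k$ group losses. When one training run uses most of the available compute, its usefulness depends on how much more it costs than ordinary training.

Thudi and Maddison (2025) studied group DRO over the space of all bounded functions. They showed that the Bayes predictor of the hardest mixture is optimal. Their method, MixMax, finds that mixture from one model per group, and so applies to learners, such as boosted trees, that can only be handed a dataset. The guarantee assumes exact per-group models, and under covariate shift it also needs each group's covariate density. They left the analysis of inexact models open and named the densities as their main technical limitation.

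Suppose a learner reaches excess loss $\delta$ on any mixture at cost $n(\delta)$. What does it cost to solve group DRO to error $\varepsilon$? An accurate model for every group costs $k\,n(\varepsilon)$. Reweighting and retraining takes $O(\varepsilon^{-2}\log k)$ accurate runs (Chen et al., 2017). For unconditional cross-entropy, the Blahut–Arimoto iteration takes $O(\varepsilon^{-1}\log k)$ exact runs. Practitioners instead use small proxy models (Xie et al., 2023), which may miss structure that only a large model can learn.

We show that the overhead can be made logarithmic. The mixtures visited by a suitable boosting algorithm make few large moves and many small ones. After a small move, a cheap model of the data that was added and removed is enough to update an accurate model. Runs that are ten times less accurate are then needed only about ten times as often, so every level of accuracy fits within about the cost of one full run.

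This update is linear in the joint distribution of inputs and labels, so it needs a model of any covariate shift. We prove that no black-box method avoids this need. Our contributions are:

1. A reduction from group DRO to training on mixtures whose total training cost is that of one run, up to logarithmic factors. It allows arbitrary errors in the trained models and also returns near-optimal MixMax weights.
2. A lower bound showing that its factor of $\log k$ is necessary.
3. A polynomial lower bound when covariate shift is not modelled.

## 2 Preliminaries

Let $P_1,\dots,P_k$, with $k\ge2$, be distributions on $\mathcal X\times\mathcal Y$. For cross-entropy, $\mathcal Y$ is finite and a predictor outputs a distribution $f(\cdot|x)$. Generative modelling is the case where $\mathcal X$ is a single point. For squared error, labels and predictions lie in $[0,1]$.

Write $L_i(f)$ for the expected loss on $P_i$. For a nonnegative vector $\lambda$, put $P_\lambda=\sum_i\lambda_iP_i$, $L_\lambda=\sum_i\lambda_iL_i$ and $|\lambda|=\sum_i\lambda_i$. For $\lambda$ in the simplex $\Delta^k$,

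$$V(\lambda):=\inf_fL_\lambda(f)\ \le\ \mathrm{OPT}:=\inf_f\max_iL_i(f),$$

with infima over all measurable predictors. The function $V$ is the MixMax objective.

**The learner.** A *request* $(\lambda,\delta)$ returns a predictor $f$ with $L_\lambda(f)\le V(\lambda)+\delta$. Its errors may be biased and may depend on earlier requests. For a randomized learner, our upper bounds hold on the event that every run meets its guarantee. An algorithm may also draw held-out samples from each group and combine returned predictors in any way.

**Covariate models.** Let $p_\lambda$ be the density of $x$ under $P_\lambda$ with respect to a fixed measure $dx$, which need not be known. The learner *has a covariate model* if each request also yields a density $r$ with $\mathrm{KL}(p_\lambda\|r)\le\delta$. This covers three cases:

- There is no covariate shift. Take $dx$ to be the common marginal and $r=1$.
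- The density ratios between groups are known. Take $dx$ to be the average marginal and $r=p_\lambda$.
- The run fits a density to the inputs as well as a predictor.

**Cost.** A request costs $n(\delta)$, which may count examples processed or operations. We assume that $\delta\,n(\delta)$ is nonincreasing, so halving the error at least doubles the cost. This includes every scaling law $n(\delta)=A\delta^{-\alpha}$ with $\alpha\ge1$. The parametric rate has $\alpha=1$ and nonparametric rates have $\alpha>1$.

For a target error $\varepsilon\in(0,1)$, put

$$\eta=\varepsilon/7,\qquad B=\begin{cases}1+\log(4|\mathcal Y|/\eta)&\text{for cross-entropy,}\\2&\text{for squared error,}\end{cases}\qquad h=\lceil\log_2(B/\eta)\rceil .$$

Thus $h$ is logarithmic in $1/\varepsilon$ and doubly logarithmic in the number of labels.

## 3 Group DRO Costs About One Training Run

Our main theorem bounds the accuracies that MixChain requests. The proof is in Appendix A.1.

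**Theorem 3.1 (Few accurate runs suffice).** *Consider cross-entropy or squared error, and a learner with a covariate model. With probability at least $1-p$, MixChain returns a predictor $f$ and weights $\mu\in\Delta^k$ with*

$$\max_iL_i(f)\le V(\mu)+\varepsilon .$$

*In particular, $f$ solves group DRO and $\mu$ maximizes the MixMax objective, each to within $\varepsilon$. For some $\zeta=\Theta(\varepsilon/h^5)$, every request has $\delta\ge\zeta$, and*

$$\sum_{\text{requests}}\frac{\zeta}{\delta}=O(h^6\log k).$$

*The algorithm makes $\tilde O(B^2/\varepsilon^2)$ requests and draws $\tilde O(B^4/\varepsilon^4)$ held-out samples per group, where $\tilde O$ hides logarithms of $k,B,1/\varepsilon$ and $1/p$.*

The held-out sample size does not depend on the learner or on $\mathcal X$.

**Corollary 3.2 (Training cost).** *The total training cost is $O(h^6\log k)\,n(\zeta)$. If $n(\delta)=A\delta^{-\alpha}$ with $\alpha\ge1$, it is $O_\alpha(h^{6+5\alpha}\log k)\,n(\varepsilon)$.*

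*Proof.* For $\delta\ge\zeta$ we have $n(\delta)\le(\zeta/\delta)\,n(\zeta)$. Sum over the requests. ∎

The dependence on the number of groups is optimal, as we prove in Appendix A.2.

**Proposition 3.3.** *Fix either loss and $\varepsilon\le1/64$. Suppose an algorithm draws a bounded number of held-out samples and always has training cost below $\log(k+1)\,n(16\varepsilon)$. Then for some instance with known covariate densities and some learner, its worst-group loss exceeds $\mathrm{OPT}+\varepsilon$ with probability at least $0.9$.*

### 3.1 Unmodelled Covariate Shift Costs Polynomially Many Runs

We now remove the covariate model. The proof of the next theorem is in Appendix A.3.

**Theorem 3.4 (Covariate models are necessary).** *There are constants $c,C>0$ such that the following holds for either loss, all sufficiently small $\varepsilon$, and all integers $Q,S\ge1$. Suppose a randomized algorithm*

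- *draws at most $S$ held-out samples per group,*
- *makes at most $Q$ requests, all with $\delta\ge\varepsilon^2$, and*
- *makes fewer than $c\,\varepsilon^{-1/2}/\log(1/\varepsilon)$ requests with $\delta<C\varepsilon\log(Q/\varepsilon)$.*

*Then there is an instance with binary labels and $k=O(\varepsilon^{-3})$ groups, and a learner without a covariate model, on which its worst-group loss exceeds $\mathrm{OPT}+\varepsilon$ with probability at least $0.9$.*

A single request with $\delta<\varepsilon^2$ already costs at least $n(\varepsilon)/\varepsilon$. So under a scaling law, every method that makes polynomially many requests costs $\tilde\Omega(\varepsilon^{-1/2})\,n(\varepsilon)$ in the worst case. With a covariate model and the same $k$, the cost is $\mathrm{polylog}(1/\varepsilon)\,n(\varepsilon)$.

## 4 MixChain

The idea is simplest for squared error without covariate shift, where the Bayes predictor is linear in $\lambda$. If $\lambda$ moves by $s$ in total variation, the predictor changes by $s$ times the difference between the predictors of two mixtures. Learning those two to accuracy $\varepsilon/s^2$ adds error $O(\varepsilon)$. We will arrange that only about $1/s^2$ moves of size $s$ occur.

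In general, subtracting models is unreliable wherever little probability mass remains. We therefore keep a small share of certain earlier mixtures, called anchors, in the current one. A badly chosen anchor can stall the algorithm, but we show that each stall supplies an anchor that is twice as good.

### 4.1 Choosing the Mixtures

MixChain bisects on a guess $v\in[0,B]$ for OPT, using $h$ calls to Algorithm 1. It raises the guess when the call returns weights and lowers it when the call returns a predictor.

Within a call we store predictors together with vectors $\ell$ of their estimated group losses. As in TotalBoost (Warmuth et al., 2006), define

$$\mathcal C=\{a\in\Delta^k:\langle a,\ell\rangle\ge v\text{ for all stored }\ell\},\qquad \lambda=\arg\min_{a\in\mathcal C}\mathrm{KL}(a\|\mathrm{unif}),\qquad \tau=\mathrm{KL}(\lambda\|\mathrm{unif}).$$

The number $\tau\in[0,\log k]$ only increases, and serves as a clock.

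Let $K=2h$, and let $J$ be the least integer with $K^J\ge4^h$, so that $2\le J\le h$. Put $\beta=1/(4J)$ and $\gamma_j=(1-\beta)^j$, which lies in $[3/4,1]$ for $j\le J$. We maintain points $c_0,\dots,c_J\in\Delta^k$ with $c_J=\lambda$. Setting $c_{-1}=0$, define

$$a_j=\sum_{i\le j}\gamma_i(c_i-c_{i-1})=\sum_{i<j}\beta\gamma_ic_i+\gamma_jc_j\in\Delta^k,\qquad \mu=a_J. \tag{1}$$

The anchors are $a_0,\dots,a_{J-1}$, and $\mu$ is the current mixture.

> **Algorithm 1: Test the level $v$**
>
> **Initialize:** no stored predictors, and $c_0=\dots=c_J=\lambda=\mathrm{unif}$.
>
> **Repeat:**
>
> 1. Build a predictor $f$ for $\mu$ as in Section 4.2. From fresh held-out samples, find $\ell\in[0,B]^k$ with $L_i(f)\le\ell_i\le L_i(f)+\eta$ for all $i$.
> 2. *Stop.* If $\langle\mu,\ell\rangle\ge v-4\eta$, return $\mu$.
> 3. *Cut.* Otherwise, if $\langle\lambda,\ell\rangle\le v-\eta$, store $(f,\ell)$. If $\mathcal C$ is now empty, find a convex combination of the stored vectors with all entries below $v$, and return the same combination of predictors. If not, recompute $\lambda$ and $\tau$. Reset $c_j\leftarrow\lambda$ for $j=J$ and for every $j$ such that $\lfloor K^j\tau\rfloor$ changed.
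> 4. *Replace.* If neither condition holds, choose $j<J$ minimizing $\langle a_j,\ell\rangle$. Set $c_j\leftarrow c_j+(\mu-a_j)/\gamma_j$, which moves $a_j$ to $\mu$. Reset $c_i\leftarrow\lambda$ for all $i>j$.

### 4.2 Building an Accurate Predictor from Cheap Runs

**Joint densities.** For cross-entropy, let $P_i$ also denote the joint density of $(x,y)$. A run that returns $(f,r)$ gives the model $q(x,y)=r(x)f(y|x)$. For squared error, replace $y$ by a coin of bias $1/4+y/2$, and let $P_i$ denote the joint density of $x$ and the coin. A run then gives $q(x,1)=r(x)(1/4+f(x)/2)$ and $q(x,0)=r(x)-q(x,1)$.

Conversely, a nonnegative function $q$ has a conditional $q(\cdot|x)$, taken to be uniform where undefined. For cross-entropy, its *plug-in predictor* is $(1-\eta/4)\,q(\cdot|x)+\eta/(4|\mathcal Y|)$. For squared error, it is $2q(1|x)-1/2$ clipped to $[0,1]$. In both cases the loss is at most $B-1$.

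**Pieces.** Fix a level $j\in\{0,\dots,J\}$. For each coordinate $i$ where $c_j$ and $c_{j-1}$ differ, let

$$\xi_i=|c_{j,i}-c_{j-1,i}|/c_{j-1,i}\in(0,\infty].$$

Its *scale* is $1$ if $\xi_i>1/J$. Otherwise its scale is the least element of $\{2^{-l}/J:0\le l\le h\}$ that is at least $\xi_i$.

Group the coordinates by scale and by the sign of the change. Restricting $|c_{j,i}-c_{j-1,i}|$ to one such class gives a nonnegative vector $\nu$, called a *piece*, with level $j_\nu$, sign $s_\nu$ and scale $\kappa_\nu$. There are at most $2(h+2)$ pieces per level, and by (1),

$$P_\mu=\sum_\nu s_\nu\gamma_{j_\nu}P_\nu. \tag{2}$$

**Training.** Whenever $c_j$ is assigned, make the request

$$\Big(\frac{\nu}{|\nu|},\ \frac{\zeta}{\kappa_\nu|\nu|}\Big)$$

for each piece at level $j$. Let $q_\nu$ be $|\nu|$ times the resulting joint model. Every assignment to $c_{j-1}$ is accompanied by one to $c_j$, so each current piece always has a model.

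**Combining.** Let $\hat U$ be the sum of $q_\nu$ over the positive pieces of scale $1$. Put

$$\tilde q=\sum_\nu s_\nu\gamma_{j_\nu}\min\{q_\nu,\,2e\kappa_\nu\hat U\},\qquad q=\tilde q\ \text{ clipped pointwise to }\ \Big[\frac{\hat U}{12J},\,2e\hat U\Big]. \tag{3}$$

Step 1 uses the plug-in predictor of $q$.

## 5 Related Work

**Distributionally Robust Optimization.** The function-space formulation and the objective $V$ are taken from Thudi and Maddison (2025). Combining predictors through covariate densities goes back to Mansour et al. (2008). The standard black-box reductions use multiplicative weights with an accurate run in every round (Freund and Schapire, 1999; Chen et al., 2017). For unconditional cross-entropy, maximizing $V$ is a channel capacity problem with a linear term, and the iteration of Blahut (1972) and Arimoto (1972) applies. Aguirre and Ostrovskii (2026) show that the smoothness property behind its $1/\varepsilon$ iteration bound does not by itself permit acceleration. Our saving comes from making almost all rounds cheap. The maximum-entropy update is due to Warmuth et al. (2006).

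**Multi-Distribution Learning.** In the realizable case, $O(\log k)$ rounds of boosting suffice (Blum et al., 2017). Haghtalab et al. (2022) treat the agnostic case using a no-regret online learner, which is a stronger primitive than a batch training routine. Zhang et al. (2024) and Peng (2024) obtain nearly optimal sample complexity for VC classes, and Haghtalab et al. (2025) reduce the number of sampling rounds. These results count distinct samples, which may be fitted many times, whereas we charge for every fit. Two ideas there are close to ours. Zhang et al. exploit the limited movement of the mixture weights, and Peng calls coarser versions of his algorithm recursively.

**Data Mixing.** DoReMi (Xie et al., 2023) and MixMin (Thudi et al., 2025) choose mixtures using small proxy models. Our theorem gives small models a different role, as corrections to a few large ones. Spending less on the smaller terms of a telescoping sum is the principle of multilevel Monte Carlo (Giles, 2008), and our levels form a chaining argument. The proof of Theorem 3.4 follows the pattern of parallel optimization lower bounds, where each round uncovers only a short part of a hidden chain (Nemirovski, 1994).

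## 6 Conclusion

We showed that group DRO in function space needs only logarithmically more training than fitting one mixture, provided covariate shift is absent or modelled. Without a covariate model the overhead is polynomial. Its exact exponent remains open.

**Limitations.** The powers of $h$ are large, and we have not tested MixChain experimentally. Training cost excludes held-out evaluation and the convex programs over $\Delta^k$, whose sizes are polynomial in $k$, $B$ and $1/\varepsilon$. It also excludes any fixed overhead per run. The output is an ensemble, and normalizing its members over $\mathcal Y$ may be expensive for sequence models. The lower bounds concern worst-case black-box learners trained on mixtures. They do not rule out methods that filter examples or use a learner's internals.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

For $a,b\ge0$, let $d(a,b)=a\log(a/b)-a+b$, and put $D(P\|q)=\int d(P,q)$. The function $d$ is jointly convex and homogeneous of degree one, hence subadditive. It decreases as $b$ moves towards $a$. Taylor's theorem and $\log t\le t-1$ give

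$$\frac{(a-b)^2}{2\max(a,b)}\le d(a,b)\le\frac{(a-b)^2}{b}. \tag{4}$$

**Fact A.1.** *The joint model $q$ from a request $(\lambda,\delta)$ has $D(P_\lambda\|q)\le3\delta$. Conversely, if $q\ge0$ and $D(P_\lambda\|q)\le\eta/4$, its plug-in predictor has excess loss at most $\eta$ on $P_\lambda$.*

*Proof.* By the chain rule, $D(P_\lambda\|q)$ is the divergence $D$ between the covariate marginals plus the expected KL divergence between the conditionals. Both terms are nonnegative.

For a request, the first term is at most $\delta$. For cross-entropy the second is the excess loss. For squared error it is at most $4/3$ times the excess loss, because coins of biases $a,b\in[1/4,3/4]$ have KL divergence at most $\frac{16}{3}(a-b)^2$.

Conversely, the second term is at most $\eta/4$. For cross-entropy, smoothing adds at most $-\log(1-\eta/4)\le\eta/2$. For squared error, Pinsker's inequality bounds the excess loss by twice the second term. ∎

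**Lemma A.2 (Accuracy).** *Let $\zeta$ be a small enough absolute constant times $\eta/h^5$. For any $c_0,\dots,c_J\in\Delta^k$, the predictor of Section 4.2 satisfies $L_\mu(f)\le V(\mu)+\eta$.*

*Proof.* Let $\nu_j$ be the positive piece of scale $1$ at level $j$, or zero if there is none, and put $U=\sum_jP_{\nu_j}$. Subadditivity and Fact A.1 give

$$D(P_\nu\|q_\nu)\le3\zeta/\kappa_\nu,\qquad D(U\|\hat U)\le3(J+1)\zeta. \tag{5}$$

Coordinatewise, $c_j\le(1+1/J)c_{j-1}+\nu_j$, so $P_{c_j}\le eU$ for every $j$. Also $\nu_j\le c_j$, and each $c_j$ has weight at least $3\beta/4\ge1/(6J)$ in $\mu$. Every other piece $\nu$ at level $j$ satisfies $\nu\le\kappa_\nu c_{j-1}$. Therefore

$$\frac{U}{6J}\le P_\mu\le eU,\qquad P_\nu\le e\kappa_\nu U\quad\text{for all pieces }\nu. \tag{6}$$

Let $G$ be the set where $U>0$ and $U/2\le\hat U\le2U$. Write $\bar q_\nu=\min\{q_\nu,2e\kappa_\nu\hat U\}$. On $G$ this cap lies between $P_\nu$ and $4e\kappa_\nu U$. Capping thus moves $q_\nu$ towards $P_\nu$, and (4) gives

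$$(P_\nu-\bar q_\nu)^2\le8e\kappa_\nu U\,d(P_\nu,q_\nu).$$

By (5), $\int_G(P_\nu-\bar q_\nu)^2/U\le24e\zeta$. There are $O(h^2)$ pieces, so (2) and Cauchy–Schwarz give $\int_G(P_\mu-\tilde q)^2/U=O(h^4\zeta)$.

On $G$, (6) places $P_\mu$ inside the clipping interval of (3), and $q\ge U/(24J)$. Using (4) again,

$$\int_Gd(P_\mu,q)\le24J\int_G\frac{(P_\mu-\tilde q)^2}{U}=O(h^5\zeta).$$

Outside $G$, first suppose $U>0$ and let $\rho=\hat U/U\notin[1/2,2]$. Then

$$d(U,\hat U)=U(\rho-1-\log\rho)=\Omega\big(U(1+\rho+|\log\rho|)\big).$$

By (3) and (6),

$$d(P_\mu,q)\le eU\max\{0,\log(12eJ/\rho)\}+2e\rho U=O(\log J)\,d(U,\hat U).$$

If $U=0$, then $d(P_\mu,q)=q\le2e\,d(U,\hat U)$. By (5), the complement of $G$ contributes $O(\zeta J\log J)$. Hence $D(P_\mu\|q)=O(h^5\zeta)\le\eta/4$, and Fact A.1 applies. ∎

Assume for now that all estimates in step 1 are correct. By Lemma A.2, every iteration then has

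$$V(a)\le\langle a,\ell\rangle\ \text{ for all }a\in\Delta^k,\qquad\langle\mu,\ell\rangle\le V(\mu)+2\eta. \tag{7}$$

We use the Pythagorean inequality of Csiszár (1975). If $\lambda$ minimizes $\mathrm{KL}(\cdot\|u)$ over a closed convex set containing $\lambda'$, then

$$\mathrm{KL}(\lambda'\|u)\ge\mathrm{KL}(\lambda'\|\lambda)+\mathrm{KL}(\lambda\|u).$$

Write $H^2(a,b)=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$, which is jointly convex and at most $\mathrm{KL}(a\|b)$. Since $\mathcal C$ only shrinks, any iterate $(\lambda,\tau)$ and any later iterate $(\lambda',\tau')$ satisfy

$$H^2(\lambda',\lambda)\le\mathrm{KL}(\lambda'\|\lambda)\le\tau'-\tau. \tag{8}$$

**Lemma A.3 (Fine levels are cheap).** *The points $c_j$ remain in $\Delta^k$, and every piece at level $j$ has $\kappa_\nu|\nu|\le6JK^{1-j}$.*

*Proof.* For $j<J$, let $\mathcal H_j$ be the convex hull of the iterates $\lambda$ so far whose value of $\lfloor K^j\tau\rfloor$ equals the current one. Let $\mathcal H_J=\{\lambda\}$. These sets decrease in $j$.

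We claim that $c_j\in\mathcal H_j$ throughout. A cut either enlarges $\mathcal H_j$ or resets $c_j$. By (1), a replacement sets $c_j$ to

$$\gamma_j^{-1}\Big(\sum_{j\le i<J}\beta\gamma_ic_i+\gamma_Jc_J\Big),$$

which is a convex combination of points of $\mathcal H_j$. This proves the claim.

The bound on pieces is immediate for $j=0$. For $j\ge1$, both $c_j$ and $c_{j-1}$ lie in $\mathcal H_{j-1}$, so (8) and convexity give $H^2(c_j,c_{j-1})\le K^{1-j}$. On the coordinates that change, put $z_i=|c_{j,i}-c_{j-1,i}|$ and $t_i=z_i^2/(c_{j,i}+c_{j-1,i})$. Then $\sum_it_i\le2K^{1-j}$. There are three cases.

- At scale $1$, we have $c_{j,i}+c_{j-1,i}\le z_i+2c_{j-1,i}\le3Jz_i$, so $z_i\le3Jt_i$.
- At an intermediate scale, $\kappa_\nu\le2\xi_i$ and $c_{j,i}\le2c_{j-1,i}$, so $\kappa_\nu z_i\le6t_i\le3Jt_i$.
- At the smallest scale, $\kappa_\nu|\nu|\le\kappa_\nu^2\le4^{-h}\le K^{1-j}$, by the minimality of $J$.

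Summing over coordinates in the first two cases completes the proof. ∎

**Lemma A.4 (Coarse levels rarely change).** *Let $\Lambda=1+\log k$. In one call, $c_j$ is assigned at most $K^{j+1}\Lambda$ times, and there are at most $2K^J\Lambda$ iterations.*

*Proof.* We first show that a replacement at level $j$ halves the deficit $v-V(a_j)$. Comparing the coefficients of each $c_i$ in (1) gives

$$\mu=\gamma_J\lambda+\sum_{j<J}\beta\gamma_{J-1-j}\,a_j .$$

The anchors have total weight $1-\gamma_J\le1/4$ in this expression.

At a replacement, $g:=v-\langle\mu,\ell\rangle>4\eta$ and $v-\langle\lambda,\ell\rangle<\eta$. The chosen anchor must therefore satisfy $v-\langle a_j,\ell\rangle\ge4(g-\eta)$. By (7),

$$4\eta<v-V(\mu)\le g+2\eta\le2(g-\eta)\le\tfrac12\big(v-V(a_j)\big).$$

The new anchor is $\mu$, so its deficit is at most half the old one and still exceeds $4\eta$.

Deficits are at most $B$. Between resets of $c_j$, the anchor $a_j$ changes only through replacements at level $j$. Hence at most $h-1$ such replacements follow any reset.

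Let $M_j$ count the assignments to $c_j$, with $M_{-1}=0$, and treat initialization as a reset. For $j<J$, each reset comes either with a new value of $\lfloor K^j\tau\rfloor$ or with an assignment to $c_{j-1}$. Therefore

$$M_j\le h\,(K^j\Lambda+M_{j-1}).$$

Since $K=2h$, induction gives $M_j\le K^{j+1}\Lambda$.

After a cut that does not end the call, the new iterate $\lambda'$ has $\langle\lambda'-\lambda,\ell\rangle\ge\eta$. By Pinsker's inequality and (8), $\tau$ grows by at least $2\eta^2/B^2\ge K^{-J}$. So $\lambda$ takes at most $K^J\Lambda$ values. There are at most $M_{J-1}\le K^J\Lambda$ replacements. Both $M_J$ and the number of iterations are thus at most $2K^J\Lambda$. ∎

*Proof of Theorem 3.1.* If Algorithm 1 returns $\mu$, then $V(\mu)\ge v-6\eta$ by (7). If $\mathcal C$ becomes empty, the combination required in step 3 exists by von Neumann's minimax theorem. Since the loss is convex in the prediction, the returned predictor has $\max_iL_i(f)\le v$.

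Bisection therefore maintains an interval $[v_-,v_+]$, weights with $V(\mu)\ge v_--6\eta$, and a predictor with $\max_iL_i(f)\le v_+$. Start from $[0,B]$, any weights, and the uniform or a constant predictor. After $h$ calls the interval has length at most $\eta$, so the gap is at most $7\eta=\varepsilon$.

Every request has $\delta=\zeta/(\kappa_\nu|\nu|)\ge\zeta$. By Lemmas A.3 and A.4,

$$\sum_{\text{requests}}\frac\zeta\delta\le h\sum_{j=0}^JK^{j+1}\Lambda\cdot2(h+2)\cdot6JK^{1-j}=O(h^6\log k).$$

Since $K^J\le K4^h=O(hB^2/\varepsilon^2)$, there are $\tilde O(B^2/\varepsilon^2)$ iterations and requests. In step 1, take $\ell_i$ to be an empirical mean plus $\eta/2$. By Hoeffding's inequality and a union bound, $\tilde O(B^2/\varepsilon^2)$ fresh samples per group and iteration make all estimates correct with probability at least $1-p$. ∎

### A.2 Proof of Proposition 3.3

In both lower bounds we write binary labels as $y=\pm1$ and represent a prediction by its mean $f\in[-1,1]$. We subtract the loss of predicting $0$, and we double the squared error. The loss becomes $\phi(fy)$, where $\phi(t)=-\log(1+t)$ or $\phi(t)=-t+t^2/2$. Excess losses in the original units are between one half and one times those for $\phi$. In both cases,

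$$\phi(t)\ge-t,\qquad\phi(t)\le-t+t^2\ \text{ for }|t|\le1/2. \tag{9}$$

Predicting $b$ when the mean label is $a$ has excess loss between $(a-b)^2/2$ and $(a-b)^2/(1-b^2)$.

Let group $i$ be uniform on its own block of $M$ points. The mean label at each point is $\pm\sigma$, with independent fair signs and $\sigma^2=16\varepsilon$.

The learner keeps a set of hidden blocks, initially all of them. Suppose $u$ blocks are hidden when it receives $(\lambda,\delta)$, and put $\theta=\min(1,\delta/\sigma^2)$. It keeps hidden the $\lfloor u\theta\rfloor$ of these with least weight. It predicts $0$ on them and predicts optimally elsewhere. Its excess loss is at most $\theta\sigma^2\le\delta$.

A request with $\theta=1$ reveals nothing. Any other request reduces $\log(u+1)$ by at most $\log(2/\theta)\le1/\theta$, and costs at least $n(\sigma^2)/\theta$. So if the total cost is below $\log(k+1)\,n(\sigma^2)$, some block stays hidden.

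Given everything the algorithm has seen, the unsampled signs in that block are independent and fair. By (9) and Chebyshev's inequality, its loss there is at least $-o(1)$ with probability $1-o(1)$ as $M\to\infty$. The optimal loss is at most $-\sigma^2/2=-8\varepsilon$ on every group simultaneously. ∎

### A.3 Proof of Theorem 3.4

We hide a path in a layered graph. A robust predictor must exploit the end of the path, and each accurate run uncovers only logarithmically many steps of it.

**The instance.** Put $N=\lfloor(4000\varepsilon)^{-1/2}\rfloor\ge16$ and $\sigma=2/\sqrt N\le1/2$. Let $b$ be the least integer with $2^b\ge1200N/\varepsilon^2$.

The graph has layers $0,\dots,N$, each with one node for every string of $b$ bits. A node's two children lie in the next layer and are obtained by deleting its first bit and appending a bit. The path $w_0,\dots,w_N$ starts at the zero string and appends independent fair bits. For $j\ge1$, let $w_j'$ be the child of $w_{j-1}$ other than $w_j$.

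The domain consists of the nodes and disjoint cells $C_1,\dots,C_N$ of $M$ points each. Colour every cell point $0$ or $1$ by a fair coin, and let $C_j^0,C_j^1$ be the colour classes. We take $M$ large and ignore the negligible event that a class is empty.

Write $[A,m]$ for the distribution with $x$ uniform on $A$ and mean label $m$. There are three kinds of groups.

- Each node $w$ with children $w^0,w^1$ has a *link* group, $\frac13\big([w,-1]+[w^0,1]+[w^1,1]\big)$.
- Each node $w$ in a layer $j\ge1$ has a *gate* group, $\frac12\big([w,-1]+[C_j^a,\sigma]\big)$. Here $a=1$ if $w=w_j$, and $a=0$ otherwise.
- There is one *target* group, $\frac1{N+2}\big([w_0,1]+\sum_{j=1}^N[C_j^0,-\sigma]+[C_N^0,-\sigma]\big)$.

Thus $k=1+2N2^b=O(\varepsilon^{-3})$.

**Step 1: the optimum is below $-2.2\varepsilon$.** Put $\rho=1/(300N^2)$ and $z=4\rho/\sigma\le\sigma/2$. Predict $u_j=(N+j)/(8N^2)$ at $w_j$, and $\rho$ at all other nodes. In the cells, predict $z$ on colour $0$ and $\sigma/2$ on colour $1$. We have

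$$\rho\le u_j\le\frac1{4N},\qquad u_j^2+u_{j+1}^2\le u_{j+1}-u_j,\qquad\sigma z-z^2\ge2\rho,\qquad\sigma z+z^2\le6\rho .$$

By (9), the loss $L$ of each group satisfies the following bounds.

| Group | Bound |
|---|---|
| link on the path | $3L\le-\rho+\rho^2$ |
| other link | $3L\le\rho+\rho^2+2(-\rho+\rho^2)$ |
| gate on the path | $2L\le u_j+u_j^2-\sigma^2/4\le-1/(2N)$ |
| other gate | $2L\le\rho+\rho^2-2\rho$ |
| target | $(N+2)L\le-u_0+u_0^2+6\rho(N+1)\le-3/(80N)$ |

In every case $L\le-\rho/6<-2.2\varepsilon$.

**Step 2: a good predictor must distinguish the colours of $C_N$.** Give weight $N+2$ to the target, weight $3$ to each link at $w_0,\dots,w_{N-1}$, and weight $2$ to each gate at $w_1',\dots,w_N'$ and $w_N$. The total weight is $6N+4$.

In the weighted sum of the expectations $\mathbb E[f(x)y]$, all node terms cancel, as do the terms from $C_1,\dots,C_{N-1}$. What remains is $\sigma(\bar f^1-\bar f^0)$, where $\bar f^a$ is the average of $f$ on $C_N^a$. By (9), every predictor satisfies

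$$\max_iL_i(f)\ge-\frac{\sigma(\bar f^1-\bar f^0)}{6N+4}. \tag{10}$$

**Step 3: the learner.** Put

$$s=\Big\lceil\frac{\log(100Q)}{\log(100N)}\Big\rceil,\qquad\delta_0=\varepsilon^2+\frac{48(s+1)b}{N^2}=O\big(\varepsilon\log(Q/\varepsilon)\big).$$

Call a request *fine* if $\delta<\delta_0$. Choose the constants $c,C$ so that the algorithm makes fewer than $N/b$ fine requests.

The learner keeps a counter $t$, initially $0$, which it increases by $b$ on receiving a fine request. Thus $t<N$ throughout. Its *tentative answer* is the Bayes predictor of $P_\lambda$ on the nodes and on $C_1,\dots,C_t$. On each later cell it is the constant equal to that cell's mean label under $P_\lambda$. On sets of mass zero it predicts $0$. This answer depends only on $\lambda$, on $w_1,\dots,w_t$, and on the colours in $C_1,\dots,C_t$.

The learner returns the tentative answer if its excess loss is at most $\delta$, and the exact Bayes predictor otherwise. It is therefore always valid.

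We now bound the tentative answer's excess loss on a cell $C_j$ with $j>t$. Let $\pi_j$ be the weight that $\lambda$ gives to the gate at $w_j$. Confusing two means in $[-\sigma,\sigma]$ costs at most $6\sigma^2=24/N$ per unit mass. The cell's mean label is the best constant prediction, so we may compare it with two other constants.

- The constant that is optimal on $C_j^0$ errs only on $C_j^1$, which has mass $\pi_j/2$.
- The constant $\sigma$ is optimal for every gate, and the target puts mass at most $2/N$ on the cell.

The excess loss on $C_j$ is thus at most $\min\{12\pi_j/N,\,48/N^2\}$.

Call a node *heavy* if its gate has weight at least $\varepsilon^2/12$. If $R$ of the nodes $w_{t+1},\dots,w_N$ are heavy, the total excess loss is at most

$$\varepsilon^2+48R/N^2. \tag{11}$$

**Step 4: the samples do not reveal the path.** Draw all $kS$ samples in advance, and compare their true joint law with the following substitute. Sample points that fall in a cell are drawn uniformly without replacement from the whole cell. Each then receives the colour its group requires, and all other colours are fair coins.

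Condition on the path and on the node or cell containing each sample. On outcomes with distinct cell points, the likelihood ratio between the two laws is a product of at most $kS$ factors. Each factor is $1+o(1)$ when all colour classes have size $(1/2+o(1))M$. The total variation distance therefore tends to zero as $M\to\infty$.

We work under the substitute law, in which the samples are independent of the path.

**Step 5: the tentative answers are usually accurate.** Run the algorithm with tentative answers only. Let $\mathcal F_t$ be generated by its randomness, the samples, $w_1,\dots,w_t$, and the colours in $C_1,\dots,C_t$. The event that a given request is issued while the counter equals $t$ belongs to $\mathcal F_t$, and on that event the request is $\mathcal F_t$-measurable.

Given $\mathcal F_t$, each $w_j$ with $j\ge t+b$ is uniform in its layer. Such nodes are independent when their layers are at least $b$ apart. A request has at most $12/\varepsilon^2$ heavy nodes, so

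$$\sum_{j\ge t+b}\Pr[w_j\text{ is heavy}\mid\mathcal F_t]\le\frac{12}{\varepsilon^22^b}\le\frac1{100N}. \tag{12}$$

A fine request issued at counter $t$ is answered at counter $t+b$. Since $\delta\ge\varepsilon^2$, (11) and (12) show that its answer is inaccurate with probability at most $1/(100N)$.

Any other request is answered inaccurately only if $R>(s+1)b$. In that case, some $s$ heavy path nodes lie in layers that are at least $t+b$ and congruent modulo $b$. By independence, (12) and a union bound, this has probability at most $(100N)^{-s}\le1/(100Q)$.

Summing over requests, all tentative answers are accurate with probability at least $0.98$. On this event the execution agrees with the execution against the actual learner.

**Step 6: conclusion.** With tentative answers, the output $f$ is $\mathcal F_{N-1}$-measurable. It is therefore independent of the fair coins that colour the unsampled points of $C_N$. Since $|f|\le1$, Chebyshev's inequality gives $\bar f^1-\bar f^0\to0$ in probability as $M\to\infty$, uniformly over algorithms.

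By (10) and Step 1, the worst-group excess loss for $\phi$ exceeds $2\varepsilon$ with probability $0.98-o(1)$. It then exceeds $\varepsilon$ in the original units. Taking $M$ large and averaging over the path and the colours gives a fixed instance on which this happens with probability at least $0.9$. ∎
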